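# Linear Loops Generate a Dense Subgroup of the Multiplicative Dynamic Output Feedback Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplicative feedback loop around a linear system is in general nonlinear. This paper asks what can be built by connecting such loops in series, and gives two answers. First, for any number $m$ of inputs, constant gains and loops around first-order linear systems generate a dense subgroup of the multiplicative dynamic output feedback group. Every element is matched to order $N$ by a constant gain and a quotient of two cascades of fewer than $(m+1)^{N+1}$ loops each. For the four-parameter loops used, this count is optimal up to a constant factor. The proof shows that the Lie algebra of the group needs no generators beyond Volterra order two. A matrix Schwarzian derivative shows that inverse loops are necessary, as are loops reading two channels when $m\ge2$. Second, on any ball of $L_{\mathfrak p}^m[0,T]$, such cascades uniformly approximate every gain that has a positive lower bound and is a uniform limit of polynomial Fliess operators. Here inverse loops can be dispensed with if and only if $\mathfrak p>1$.

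## 1. Introduction

Let a plant and a controller be given by Chen-Fliess series (Fliess, 1981). When they are joined by multiplicative output feedback, the closed-loop system is the plant preceded by a map $v\mapsto vF_d[v]$. The invertible maps of this form constitute the *multiplicative dynamic output feedback group*. It was constructed for one input by Gray and Ebrahimi-Fard (2017) and for several inputs by Venkatesh (2022). Its Hopf and pre-Lie algebras were described by Ebrahimi-Fard and Venkatesh (2023). The simplest elements of the group arise from a linear plant and a linear controller, and are called *linear loops* below. Their additive counterparts generate only linear systems. What the multiplicative ones generate does not appear to have been asked.

The first part of the paper shows that they generate everything, to any finite order. The difficulty is algebraic. Foissy (2015) found generators of a family of pre-Lie algebras that includes the single-input case. However, a series connection gives access only to the Lie bracket, and not to the pre-Lie product. For one input and no drift, the Lie algebra consists of vector fields on a line, and its positive part is classically generated by two elements (Fuks, 1986). In general it has exponential growth. It is proved here that every element of Volterra order at least three is nevertheless a sum of brackets of lower order. At order two there is an obstruction, which is expressed on the group by a matrix version of the Schwarzian derivative. The passage from Lie generators to density follows the strategy of Anick (1983) and Andersén and Lempert (1992) for automorphisms of affine space.

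The second part concerns uniform approximation on a fixed time interval. Bilinear systems of unrestricted dimension are universal approximators (Fliess, 1976; Sussmann, 1976). So are chains of diagonal bilinear systems, provided the layers may be arbitrarily wide and each receives the original input (Muca Cirone et al., 2024). In the cascades considered here, a stage has at most one state and sees only the $m$ signals leaving the previous stage. They are shown to approximate every gain that has a positive lower bound and is a uniform limit of polynomial Fliess operators. The Schwarzian sign obstruction survives for inputs bounded in $L_1$ and disappears for inputs bounded in $L_{\mathfrak p}$ with $\mathfrak p>1$.

Section 2 recalls the group and defines linear loops. Section 3 finds generators of the Lie algebra. Formal cascades and the Schwarzian are treated in Section 4, and uniform approximation in Section 5. The last section gives conclusions and open questions.

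## 2. Preliminaries

Let $X=\{x_0,x_1,\ldots,x_m\}$ with $m\ge1$. The formal power series and the polynomials over $X$ with coefficients in $\mathbb R^m$ are denoted by $\mathbb R^m\langle\langle X\rangle\rangle$ and $\mathbb R^m\langle X\rangle$. The coefficient of a word $\eta$ in $c$ is $(c,\eta)$. A series is *proper* if $(c,\emptyset)=0$, and *purely improper* if no component of $(c,\emptyset)$ vanishes. Two series *agree to order $N$* if their coefficients coincide on all words of length at most $N$. A set is dense in the usual ultrametric topology when it matches every element to every order.

Vectors are multiplied componentwise. The standard basis of $\mathbb R^m$ is $e_1,\ldots,e_m$, and $\mathbb 1=\sum_i e_i$. The shuffle product is written $⧢$, and the shuffle inverse of $d$ is $d^{⧢-1}$. The left shift, defined by $(x_a^{-1}c,\eta)=(c,x_a\eta)$, is a derivation of the shuffle product.

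### 2.1 Chen-Fliess Series

For $u\in L_1^m[0,T]$ put $u_0=1$, $E_\emptyset[u]=1$ and
$$E_{x_i\eta}[u](t)=\int_0^tu_i(s)E_\eta[u](s)\,ds .$$
The Chen-Fliess series of $c$ is $F_c=\sum_\eta(c,\eta)E_\eta$, and $F_cF_d=F_{c⧢d}$ (Fliess, 1981). When $c$ is a polynomial, $F_c$ is called a *polynomial Fliess operator*. It is defined on all of $L_1^m[0,T]$ and determines $c$.

### 2.2 Multiplicative Dynamic Output Feedback Group

The multiplicative mixed composition product satisfies $F_{c\,\check\circ\,d}[v]=F_c[vF_d[v]]$. It is linear in $c$, fixes the empty word, and obeys
$$(x_0\eta)\,\check\circ\,d=x_0(\eta\,\check\circ\,d),\qquad (x_i\eta)\,\check\circ\,d=x_i\big(d_i⧢(\eta\,\check\circ\,d)\big),\quad i\ge1.\tag{1}$$
The map $v\mapsto vF_d[v]$ is identified with its *gain* $d$.

**Theorem 2.1** (Gray and Ebrahimi-Fard, 2017; Venkatesh, 2022). *The map $c\mapsto c\,\check\circ\,d$ is an endomorphism of the shuffle algebra. The purely improper series in $\mathbb R^m\langle\langle X\rangle\rangle$ form a group $\mathcal G$, with identity $\mathbb 1$, under the series connection product*
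$$c\star d=d⧢(c\,\check\circ\,d).\tag{2}$$
*A plant $c$ in multiplicative feedback with a purely improper controller $d$ has the closed-loop series $c\,\check@\,d=c\,\check\circ\,\big((d\circ c)^{⧢-1}\big)^{\star-1}$, where $F_{d\circ c}=F_d\circ F_c$.*

### 2.3 Linear Loops

The *Volterra order* of a word is the number of its letters other than $x_0$. A series is *linear* if it is supported on words of Volterra order at most one.

**Definition 2.1.** For linear $\ell\in\mathcal G$, the *linear loop* $L(\ell)=(\ell^{⧢-1})^{\star-1}$ is the gain of the map $v\mapsto u$ defined by $u=vF_\ell[u]$. Its group inverse $\ell^{⧢-1}$ is the feedforward stage $v\mapsto v/F_\ell[v]$, called an *inverse loop*.

Thus $c\,\check@\,d=c\,\check\circ\,L(d\circ c)$ when $c$ and $d$ are linear. Constant gains are linear loops.

**Definition 2.2.** A linear loop is *elementary* if
$$\ell=\mathbb 1+e_i\sum_{k\ge0}\lambda^kx_0^k(\beta_0x_0+\cdots+\beta_mx_m),\tag{3}$$
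where at most one $\beta_j$ with $j\notin\{0,i\}$ is nonzero. It is *simple* if at most one of $\beta_0,\ldots,\beta_m$ is nonzero.

An elementary loop has at most four real parameters. It changes only channel $i$, according to
$$u_i=(1+z)v_i,\qquad \dot z=\lambda z+\beta_0+\sum_{j\ge1}\beta_ju_j,\qquad z(0)=0.$$

## 3. Generators of the Multiplicative Feedback Lie Algebra

For $f,g\in\mathfrak g:=\mathbb R^m\langle X\rangle$, let $g\triangleleft f$ be the coefficient of $\epsilon$ in $g\,\check\circ\,(\mathbb 1+\epsilon f)$. Equivalently, $F_{g\triangleleft f}[u]$ is the derivative of $F_g$ at $u$ in the direction $uF_f[u]$. By (2), the Lie bracket associated with $\mathcal G$ is
$$[g,f]=g\triangleleft f-f\triangleleft g .$$
Volterra order gives a grading $\mathfrak g=\bigoplus_{k\ge0}\mathfrak g_k$. The aim of this section is to compute
$$\mathfrak c_k:=\sum_{j=1}^{k-1}[\mathfrak g_j,\mathfrak g_{k-j}]\subseteq\mathfrak g_k,\qquad k\ge2 .$$

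The first step is to absorb the letter $x_0$ into the coefficients. Let $A=\mathbb R[t]^m$, with componentwise product $a\cdot b$ and unit $\mathbb 1$. Tensors over $A$ are written as words. For $q\in A$ and $w=b_1\cdots b_k\in A^{\otimes k}$, define $(q;w)\in\mathfrak g_k$ by
$$F_{(q;w)}[u](t)=q(t)\int_{t>s_1>\cdots>s_k>0}\ \prod_{j=1}^k\langle b_j(s_j),u(s_j)\rangle\,ds.\tag{4}$$
The word $x_0^{n_0}x_{i_1}x_0^{n_1}\cdots x_{i_k}x_0^{n_k}$ has Volterra kernel proportional to $(t-s_1)^{n_0}(s_1-s_2)^{n_1}\cdots s_k^{n_k}$. These kernels form a basis of $\mathbb R[t,s_1,\ldots,s_k]$, so (4) identifies $A^{\otimes(k+1)}$ with $\mathfrak g_k$. Differentiating (4) in $u$ gives, for words $w,f$ over $A$,
$$(q;w)\triangleleft(p;f)=(q;D_{p,f}w),\qquad D_{p,f}w:=\sum_{w=w'bw''}w'\,(p\cdot b)\,(w''⧢f),\tag{5}$$
where $b$ runs through the letters of $w$.

Let $\mu_j^p$ multiply the $j$-th letter of a word by $p$. Let $\alpha(b_1\cdots b_k)=(-1)^kb_k\cdots b_1$ be the antipode of the shuffle algebra. It satisfies
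$$\sum_{v=v'v''}v'⧢\alpha v''=0\quad\text{for every nonempty word }v.\tag{6}$$

In the next two lemmas $k\ge2$, $n=k-1$, and $\varphi$ is a linear functional on $\mathfrak g_k$ that vanishes on $\mathfrak c_k$. By (5), this means that
$$\varphi(q;D_{p,f}w)=\varphi(p;D_{q,w}f)\tag{7}$$
for all nonempty words $w,f$ of total length $k$. Put $\Lambda(w)=\varphi(\mathbb 1;w)$.

**Lemma 3.1.** *One has $\Lambda\alpha=\Lambda$ and $n\,\varphi(q;w)=\sum_{j=2}^k\Lambda(\mu_j^qw)$.*

*Proof:* Let $w$ have length $k$. By (5) and (6),
$$\sum_{w=w'w''}D_{p,\alpha w''}\,w'=\mu_k^pw .$$
The term with $w'$ empty is zero, and the term with $w''$ empty is $\sum_j\mu_j^pw$. The remaining terms therefore sum to $-\sum_{j<k}\mu_j^pw$.

The same identity, applied to $\alpha w=(\alpha w'')(\alpha w')$, shows that the terms $D_{q,w'}\,\alpha w''$ with $w',w''$ nonempty sum to $-\sum_{j<k}\mu_j^q\alpha w$. Summing (7) over the pairs $(w',\alpha w'')$ gives
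$$\sum_{j<k}\varphi(q;\mu_j^pw)=\sum_{j<k}\varphi(p;\mu_j^q\alpha w).$$
The choice $p=q=\mathbb 1$ proves the first claim. The choice $p=\mathbb 1$ then proves the second, since $\mu_j^q\alpha=\alpha\mu_{k+1-j}^q$. ∎

The reversal symmetry forces a second symmetry.

**Lemma 3.2.** *If $k\ge3$, then $\Lambda(abw)=\Lambda(wab)$ for all $a,b\in A$ and $w\in A^{\otimes(k-2)}$.*

*Proof:* Let $\iota_j^af$ be the word $f$ with $a$ inserted after its first $j$ letters. Put
$$M_af=a⧢f=\sum_j\iota_j^af,\qquad J_af=D_{\mathbb 1,a}f=\sum_jj\,\iota_j^af .$$
For $f$ of length $n$, equation (7) gives
$$\Lambda(J_af)=\Lambda(af).\tag{8}$$
By reversal, $\sum_j(n-j)\Lambda(\iota_j^af)=\Lambda(fa)$. Adding the two equations,
$$n\Lambda(M_af)=\Lambda(af+fa).\tag{9}$$

Now $M_a(bw)=abw+bM_aw$ and $M_a(wb)=wba+(M_aw)b$. Hence (9) yields
$$\begin{aligned}\Lambda(bM_aw)&=\tfrac1n\Lambda(abw+bwa)-\Lambda(abw),\\ \Lambda((M_aw)b)&=\tfrac1n\Lambda(awb+wba)-\Lambda(wba).\end{aligned}\tag{10}$$
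By (9), the left sides add up to $n\Lambda(M_bM_aw)$, which is symmetric in $a,b$. Since $n\ne1$, the expression $\Lambda(abw+wba)$ is symmetric in $a,b$. Equivalently, the bilinear form $(a,b)\mapsto\Lambda(abw-wab)$ is symmetric. It remains to show that this form vanishes when $a=b$.

Write $U=\Lambda(aaw)$, $V=\Lambda(waa)$ and $W=\Lambda(awa)$. By (10),
$$Y:=\Lambda(aM_aw)=\frac{U+W}n-U,\qquad Z:=\Lambda((M_aw)a)=\frac{V+W}n-V.\tag{11}$$
One has $J_a(aw)=aJ_aw+aM_aw$ and $J_a(wa)=(J_aw)a+n\,waa$. Together with (8) and (9), these identities give
$$\Lambda(J_aM_aw)=Y,\qquad n\Lambda(M_aJ_aw)=(U-Y)+(W-nV),\qquad n\Lambda(M_a^2w)=Y+Z .$$

Next, $J_aM_a-M_aJ_a=\frac12M_a^2$. Indeed, the insertion of two copies of $a$ into gaps $i\le j$ of $w$ has weight $i+j+1$ in $J_aM_aw$, weight $i+j$ in $M_aJ_aw$, and weight $2$ in $M_a^2w$. Therefore
$$nY-(U+W-Y-nV)=\tfrac12(Y+Z).$$
Substituting $U+W=n(Y+U)$ gives $Y-Z=2n(U-V)$. But (11) gives $Y-Z=(\frac1n-1)(U-V)$. Hence $U=V$. ∎

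The main algebraic result can now be proved. The symmetric product is denoted by $\odot$.

**Theorem 3.1.**

1. *The linear map $\tau:\mathfrak g_2\to\operatorname{Sym}^2A$ given by $\tau(q;ab)=a\odot(q\cdot b)$ is onto, and its kernel is $[\mathfrak g_1,\mathfrak g_1]$.*
2. *For every $k\ge3$, $\ \mathfrak g_k=\sum_{j=1}^{k-1}[\mathfrak g_j,\mathfrak g_{k-j}]$.*

*Proof:* The map $\tau$ is clearly onto. It annihilates
$$[(q;a),(p;b)]=\big(q;(p\cdot a)b\big)-\big(p;(q\cdot b)a\big).$$
Conversely, let $\varphi$ vanish on $\mathfrak c_2$. By Lemma 3.1, $\Lambda$ is symmetric and $\varphi(q;ab)=\Lambda(a(q\cdot b))$. Thus $\varphi$ factors through $\tau$, which proves part 1.

Let $k\ge3$, and let $\varphi$ vanish on $\mathfrak c_k$. By Lemma 3.1, it suffices to show that $\Lambda=0$. Fix $p\in A$, and write $\mu_j=\mu_j^p$ and $\mu=\sum_{j=1}^k\mu_j$. For $f$ of length $n$, equation (7) gives $\Lambda((p\cdot b)f)=\varphi(p;J_bf)$. The operator $J_b$ never inserts a letter in the first position, so
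$$\sum_{j\ge2}\mu_jJ_bf=J_{p\cdot b}f+J_b\sum_{j\ge2}\mu_jf .$$
Using Lemma 3.1 and then (8),
$$n\Lambda((p\cdot b)f)=\Lambda((p\cdot b)f)+\Lambda\Big(b\sum_{j\ge2}\mu_jf\Big).$$
In other words,
$$\Lambda\,(\mu-n\mu_1-\mu_2)=0.\tag{12}$$

By Lemmas 3.1 and 3.2, any linear relation among the functionals $\Lambda\mu_j$ is preserved by the substitutions $j\mapsto k+1-j$ and $j\mapsto j+2\pmod k$. Their composite exchanges $1$ and $2$, so also $\Lambda\,(\mu-n\mu_2-\mu_1)=0$. Since $n\ne1$, comparison with (12) gives
$$\Lambda\mu_1=\Lambda\mu_2=\tfrac1k\Lambda\mu .$$
Repeated rotation by two shows that $\Lambda\mu_j^p$ is independent of $j$, for every $p$.

Consequently $\Lambda(b_1\cdots b_k)$ depends only on the product of the $b_j$ in $A$. In particular, $\Lambda$ is symmetric. Equation (8) now reads $(1+2+\cdots+n)\Lambda=\Lambda$. Since $n\ge2$, it follows that $\Lambda=0$. ∎

The proof uses only that $A$ is a commutative unital algebra. Taking $A=\mathbb R^m$ shows that the Lie algebra of proper polynomials without the letter $x_0$ is finitely generated. Its minimal number of generators is $m^2+m(m+1)/2$. For $m=1$ this is the classical value two.

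For a constant vector $\beta\in\mathbb R^m\subset A$, define
$$r_{i,\beta}=(e_i;\beta\beta)-\tfrac12\beta_i\,(e_i;e_i\beta)\in\mathfrak g_2.\tag{13}$$

**Corollary 3.1.** *The Lie algebra $\mathfrak n\subset\mathfrak g$ of proper polynomials is generated by the following two families:*

1. *the monomials $e_ix_0^kx_j$, with $1\le i\le m$, $k\ge0$ and $0\le j\le m$;*
2. *the elements $r_{i,\beta}$, with $\beta=e_i$ or $\beta=e_i+e_j$, $j\ne i$.*

*The Lie algebra generated by the first family already contains $\mathfrak g_0\cap\mathfrak n$ and $\mathfrak g_1$.*

*Proof:* The monomials with $j=0$ span $\mathfrak g_0\cap\mathfrak n=\{(p;\emptyset):p\in tA\}$. By (5),
$$[(q;w),(p;\emptyset)]=\Big(q;\sum_j\mu_j^pw\Big).\tag{14}$$
Applied to $e_ix_0^kx_j$ with $j\ge1$, this produces all the kernels $(t-s)^ks^l$, and hence all of $\mathfrak g_1$. By Theorem 3.1, it remains to obtain a subspace of $\mathfrak g_2$ that $\tau$ maps onto $\operatorname{Sym}^2A$.

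One has $\tau(r_{i,\beta})=\beta_i\,\beta\odot e_i-\frac12\beta_i^2\,e_i\odot e_i$. So the second family gives every $e_i\odot e_j$. Under $\tau$, the operation (14) becomes
$$a\odot b\mapsto(p\cdot a)\odot b+a\odot(p\cdot b).$$
One application gives every $t^ke_i\odot e_j$. A second gives every $t^ke_i\odot t^le_j$, modulo elements already obtained. ∎

## 4. Chen-Fliess Series Under Cascades of Linear Loops

Fix $N\ge1$. The elements of $\mathcal G$ with constant term $\mathbb 1$, truncated at order $N$, form a group $\mathcal U_N$ of dimension
$$\nu=m\sum_{n=1}^N(m+1)^n=(m+1)^{N+1}-(m+1).$$
By (1) and (2), the product on $\mathcal U_N$ is polynomial and graded by word length. So $\mathcal U_N$ is a unipotent real algebraic group. Its Lie algebra is the truncation of $\mathfrak n$, and its exponential and logarithm are polynomial maps.

**Theorem 4.1.** *For every $d\in\mathcal G$ there are products $P$ and $Q$, each of at most $\nu$ elementary loops, such that $d$ agrees to order $N$ with*
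$$(d,\emptyset)\star P\star Q^{\star-1}.$$
*In particular, the linear loops generate a dense subgroup of $\mathcal G$. On the other hand, the truncations at order $N$ of products of constant gains and fewer than $\nu/4$ elementary loops or their inverses form a set of Lebesgue measure zero.*

*Proof:* Let $H\subseteq\mathcal U_N$ be a Zariski closed subgroup containing all elementary loops, and let $\mathfrak h$ be its Lie algebra. The first step is to show that $H=\mathcal U_N$.

If $y\in H$, then $\exp(\theta\log y)\in H$ for all integers $\theta$, and hence for all real $\theta$. So $\log y\in\mathfrak h$. By (2), the curve $d_\theta=\exp(\theta f)$ satisfies $d_\theta'=d_\theta⧢(f\,\check\circ\,d_\theta)$. Thus
$$\exp f=\mathbb 1+f+\tfrac12(f⧢f+f\triangleleft f)+O(f^3).$$
For $\ell=\mathbb 1+g$ as in (3), it follows that
$$\log\ell^{⧢-1}=-g+\tfrac12(g⧢g-g\triangleleft g)+O(g^3)\in\mathfrak h .$$
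This expression is a polynomial in $\lambda$ and the $\beta_j$, so each of its homogeneous parts lies in $\mathfrak h$. The terms linear in the $\beta_j$ give all the monomials $e_ix_0^kx_j$. When $\lambda=\beta_0=0$, one has $g=(e_i;\beta)$ with $\beta=(\beta_1,\ldots,\beta_m)$, and the quadratic part is $r_{i,\beta}$. Corollary 3.1 now shows that $H=\mathcal U_N$.

The count follows a standard argument for algebraic groups (Borel, 1991, Proposition 2.2). The elementary loops fall into finitely many families. Each family is a polynomial image of $\mathbb R^4$ and contains $\mathbb 1$. Any product $Y$ of these families has an irreducible Zariski closure $\overline Y$.

Start with $Y=\{\mathbb 1\}$, and multiply on the right by a family whenever this enlarges $\overline Y$. The dimension increases at each step, so the process stops after at most $\nu$ steps. At that point $\overline Yy\subseteq\overline Y$ for every elementary loop $y$, and equality holds by dimension. The stabilizer $\{y:\overline Yy=\overline Y\}$ is a Zariski closed subgroup. By the first step it is $\mathcal U_N$, and therefore $\overline Y=\mathcal U_N$.

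The polynomial parametrization of $Y$ thus has rank $\nu$ at some point. Hence $Y$ has a Euclidean interior point, and $YY^{-1}$ is a neighborhood of $\mathbb 1$. The dilations $\eta\mapsto\rho^{|\eta|}\eta$, $\rho>0$, are automorphisms of $\mathcal U_N$. They preserve each family, since they multiply all parameters in (3) by $\rho$. So $YY^{-1}$ is a dilation invariant neighborhood of $\mathbb 1$, which must be all of $\mathcal U_N$. Applying this to $(d,\emptyset)^{-1}d$ proves the first claim.

Finally, conjugating an elementary loop by a constant gain only rescales its parameters $\beta_j$. Hence the products of constant gains with $n$ elementary loops or inverses are covered by finitely many polynomial images of $\mathbb R^{m+4n}$ in $\mathbb R^{m+\nu}$. These images have measure zero when $4n<\nu$. ∎

**Corollary 4.1.** *For every plant $c$ and purely improper controller $d$, the closed-loop series $c\,\check@\,d$ agrees to order $N+1$ with the plant preceded by a constant gain and at most $2\nu$ elementary loops or their inverses.*

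*Proof:* By Theorem 2.1, $c\,\check@\,d=c\,\check\circ\,g$ for some $g\in\mathcal G$. By (1), its coefficients up to order $N+1$ involve those of $g$ only up to order $N$. Apply Theorem 4.1 to $g$. ∎

Theorem 4.1 uses inverse loops, and loops whose linear system reads two channels. Both turn out to be necessary. For the rest of this section, juxtaposition and division of series refer to the shuffle product.

**Definition 4.1.** For $d\in\mathcal G$ and $1\le a,b\le m$, let $\omega_{ab}(d)=(x_b^{-1}d_a)/d_a$. The *Schwarzian* of $d$ is the symmetric matrix of series
$$S_{ab}(d)=x_a^{-1}\omega_{ab}(d)+x_b^{-1}\omega_{ba}(d)-\omega_{ab}(d)\,\omega_{ba}(d).$$

When $m=1$ and $d$ does not involve $x_0$, one has $F_d[v]=\psi'(\int v)$ for a formal diffeomorphism $\psi$. Then $S_{11}(d)$ is twice the classical Schwarzian derivative of $\psi$. The classical chain rule extends to the whole group.

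**Theorem 4.2.** *For all $c,d\in\mathcal G$,*
$$S_{ab}(c\star d)=S_{ab}(d)+d_ad_b\,\big(S_{ab}(c)\,\check\circ\,d\big).$$

*Proof:* Write $\tilde h=h\,\check\circ\,d$. By (1), $x_b^{-1}\tilde h=d_b\,\widetilde{x_b^{-1}h}$. Since $(c\star d)_a=d_a\tilde c_a$,
$$\omega_{ab}(c\star d)=\omega_{ab}(d)+d_b\,\widetilde{\omega_{ab}(c)}.$$
Applying $x_a^{-1}$ and using $x_a^{-1}d_b=d_b\,\omega_{ba}(d)$,
$$x_a^{-1}\omega_{ab}(c\star d)=x_a^{-1}\omega_{ab}(d)+d_b\,\omega_{ba}(d)\,\widetilde{\omega_{ab}(c)}+d_ad_b\,\widetilde{x_a^{-1}\omega_{ab}(c)}.$$
Add the same equation with $a$ and $b$ exchanged. The two middle terms are exactly the cross terms of $\omega_{ab}(c\star d)\,\omega_{ba}(c\star d)$, so they cancel in $S_{ab}(c\star d)$. ∎

**Corollary 4.2.**

1. *Every product $d$ of linear loops satisfies $(S_{aa}(d),\emptyset)\le0$ for all $a$. Hence these products are not dense in $\mathcal G$.*
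2. *Let $m\ge2$. Consider the linear loops for which $\ell-\mathbb 1$ has one nonzero component and involves at most one of $x_1,\ldots,x_m$. On the group generated by these loops and the constant gains, $S_{ab}=0$ for all $a\ne b$. Hence this group is not dense in $\mathcal G$.*

*Proof:* For linear $\ell$, the series $k_{ab}=x_b^{-1}\ell_a$ involves only $x_0$. Since $\omega_{ab}(\ell^{⧢-1})=-k_{ab}/\ell_a$,
$$S_{ab}(\ell^{⧢-1})=\frac{k_{ab}k_{aa}}{\ell_a^2}+\frac{k_{ba}k_{bb}}{\ell_b^2}-\frac{k_{ab}k_{ba}}{\ell_a\ell_b}.$$
For $a=b$ this is a square. Theorem 4.2, applied to $\ell^{⧢-1}\star L(\ell)=\mathbb 1$, then gives $(S_{aa}(L(\ell)),\emptyset)\le0$. The same theorem shows that this inequality passes to products.

For the loops in part 2, all three terms vanish when $a\ne b$. By Theorem 4.2, the equation $S_{ab}=0$ defines a subgroup, and this subgroup contains the constant gains.

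The number $(S_{ab}(d),\emptyset)$ depends on $d$ only to order two. Let $d=\mathbb 1+e_1\eta$. If $\eta$ is the word $x_1x_1$, then $(S_{11}(d),\emptyset)=2$. If $\eta$ is the word $x_2x_1$, then $(S_{12}(d),\emptyset)=1$. This proves both assertions of non-density. ∎

Part 1 parallels the preservation of negative Schwarzian derivative under composition, which Singer (1978) used for maps of an interval.

## 5. Uniform Approximation by Cascades of Linear Loops

Agreement to high order does not by itself control the error on a given time interval. This section therefore works with operators.

Fix $T>0$ and $1\le\mathfrak p\le\infty$. Let $B(R)$ be the ball $\max_i\|v_i\|_{\mathfrak p}\le R$ in $L_{\mathfrak p}^m[0,T]$. Let $\mathcal C=C([0,T],\mathbb R^m)$, with the supremum norm. A *cascade* is a finite series connection of positive constant gains, elementary loops and their inverses. It is *admissible* on $B(R)$ if all its factors $1+z$ stay positive on $[0,T]$ for every $v\in B(R)$.

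An admissible cascade has the form $v\mapsto ve^{\Gamma[v]}$ with $\Gamma[v]\in\mathcal C$. The operator $\Gamma$ is its *log-gain*. A cascade with log-gain $\Gamma_1$, followed by one with log-gain $\Gamma_2$, has log-gain
$$\Gamma_1[v]+\Gamma_2\big[ve^{\Gamma_1[v]}\big].\tag{15}$$

**Definition 5.1.** Let $\mathcal K$ be a class of cascades that contains the identity and is closed under series connection. Let $H:L_{\mathfrak p}^m[0,T]\to\mathcal C$ be Lipschitz on every ball. Then $H$ is *attainable* if, for every $R$ and all small real $h$ of either sign, there is a cascade in $\mathcal K$, admissible on $B(R)$, whose log-gain is $hH+o(h)$ uniformly on $B(R)$.

The first lemma adapts the usual Euler and commutator formulas to this setting.

**Lemma 5.1.**

1. *The attainable operators form a vector space. It contains every operator that, on each ball, is Lipschitz and is a uniform limit of attainable operators.*
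2. *Let $H_\theta$, $0\le\theta\le1$, be attainable, with $(\theta,u)\mapsto H_\theta[u]$ Lipschitz on bounded sets. Suppose that the solutions of*
$$\frac{d\gamma_\theta}{d\theta}=H_\theta[ve^{\gamma_\theta}],\qquad\gamma_0=0,\tag{16}$$
*exist on $[0,1]$ and are bounded in $\mathcal C$ uniformly for $v\in B(R)$. Then $v\mapsto\gamma_1$ is a uniform limit on $B(R)$ of log-gains of admissible cascades in $\mathcal K$.*
3. *If two continuous polynomial maps $H,H'$ are attainable, then so is their bracket $u\mapsto dH[u](uH'[u])-dH'[u](uH[u])$.*

*Proof:* Closure under sums follows from (15) and the Lipschitz property. Closure under scalar multiples and limits is immediate from the definition.

For part 2, let $K$ bound the solutions, and put $h=1/n$. Approximating $\theta$ by points of a finite net, one finds cascades whose log-gains on $B(Re^{K+1})$ are $hH_{jh}+o(h)$, uniformly in $j=0,\ldots,n-1$. Connect them in series. Let $\epsilon_j$ be the uniform distance between $\gamma_{jh}$ and the log-gain of the first $j$ cascades. As long as $\epsilon_j\le1$, equations (15) and (16) give
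$$\epsilon_{j+1}\le(1+Ch)\epsilon_j+o(h),$$
with $C$ independent of $j$ and $n$. Hence $\max_j\epsilon_j\to0$ as $n\to\infty$.

For part 3, fix a ball. For each $v$ in it, consider the vector fields $\gamma\mapsto H[ve^\gamma]$ and $\gamma\mapsto H'[ve^\gamma]$ on $\mathcal C$. They are smooth, with derivatives bounded near $0$ uniformly in $v$. The commutator of their flows for a small time $s$ sends $0$ to $\pm s^2$ times the bracket at $v$, up to a uniform $O(s^3)$. Exchanging $H$ and $H'$ changes the sign. By part 2, each of the four flows is a uniform limit of cascades on a larger ball, and its log-gain is Lipschitz there. By (15), the commutator is also a uniform limit of cascades. ∎

**Lemma 5.2.** *Every polynomial Fliess operator $F_f$, $f\in\mathfrak g$, is attainable in each of the following cases:*

1. *$\mathfrak p\ge1$, and $\mathcal K$ consists of all cascades;*
2. *$\mathfrak p>1$, and $\mathcal K$ consists of the cascades of simple loops and positive constant gains.*

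*Proof:* By Lemma 5.1, the polynomials $f$ with $F_f$ attainable form a Lie subalgebra $\mathfrak a\subseteq\mathfrak g$. It contains the constants. A simple loop with $\beta_j=h$ has log-gain
$$h\,e_i\int_0^te^{\lambda(t-s)}v_j(s)\,ds+O(h^2),\qquad v_0=1 .$$
The derivatives of this integral at $\lambda=0$ are limits of divided differences, uniformly on balls. Hence $e_ix_0^kx_j\in\mathfrak a$. By Corollary 3.1, $\mathfrak a$ contains $\mathfrak g_0\oplus\mathfrak g_1$ in both cases.

In case 1, let $\beta=e_i$ or $\beta=e_i+e_j$, and put $y(t)=\int_0^t\langle\beta,v\rangle$. The elementary loop with $\lambda=\beta_0=0$ and input vector $s\beta$ has log-gain
$$e_i\Big(sy+s^2\Big(\beta_i\int_0^tv_iy-\tfrac12y^2\Big)\Big)+O(s^3).$$
Follow it by the loop with input vector $-s\beta$. By (15), the resulting log-gain is
$$s^2e_i\Big(\beta_i\int_0^tv_iy-y^2\Big)+O(s^3)=-2s^2F_{r_{i,\beta}}[v]+O(s^3).$$
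The inverse cascade gives the opposite sign. Thus $r_{i,\beta}\in\mathfrak a$, and Corollary 3.1 gives $\mathfrak a=\mathfrak g$.

In case 2, extend the notation $(b_0;b_1\cdots b_k)$ to operators (4) with entries in $\mathcal C$. Formula (5) remains valid. By the Weierstrass theorem, every $(b_0;b_1)$ is attainable.

Call such an operator *separated* if each $b_j$ is supported in a compact interval $I_j$, with $I_j$ strictly to the right of $I_{j+1}$. For $k\ge2$, choose $p\in\mathcal C$ equal to $\mathbb 1$ on $I_1$ and supported strictly to the right of $I_2$. Then $p\cdot b_1=b_1$, and $b_0\cdot b_j=0$ for $j\ge2$. So (5) gives
$$[(b_0;b_1),(p;b_2\cdots b_k)]=(b_0;b_1\cdots b_k).$$
By induction on $k$, every separated operator is attainable.

Now take arbitrary entries $b_j$. Split each one using a continuous partition of unity supported on intervals of length at most $\delta$. Expand multilinearly, and keep only the terms whose intervals are separated. The kernel of the omitted part is bounded independently of $\delta$. On the simplex $t>s_1>\cdots>s_k>0$, it vanishes whenever all the gaps $t-s_1,\ldots,s_{k-1}-s_k$ exceed $2\delta$. For each $t$, it is therefore supported on a set of measure $O(\delta)$.

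By Hölder's inequality, the omitted part is $O(R^k\delta^{1-1/\mathfrak p})$ on $B(R)$. Since $\mathfrak p>1$, this tends to zero with $\delta$, and Lemma 5.1 applies. ∎

For bounded inputs, the next lemma goes back to Fliess (1976) and Sussmann (1976). The $L_1$ version is close to the signature uniqueness theorem of Hambly and Lyons (2010). A direct proof is included.

**Lemma 5.3.** *Let $g_0,\ldots,g_m$ be smooth, compactly supported vector fields on $\mathbb R^n$. On every ball of $L_1^m[0,T]$, the solution map $u\mapsto z$ of*
$$\dot z=g_0(z)+\sum_{j=1}^mu_jg_j(z),\qquad z(0)=z_0,$$
*is Lipschitz and is a uniform limit of polynomial Fliess operators.*

*Proof:* The Lipschitz property follows from Gronwall's inequality.

Let the ball have radius $R$. Let $\Omega$ be the ball of radius $T+mR$ in $L_\infty^{m+1}[0,1]$, with its compact metrizable weak-* topology. For $w\in\Omega$, let $\zeta(w)$ be the value at time one of the solution of $\dot z=\sum_{j=0}^mw_jg_j(z)$, $z(0)=z_0$. Let $E_\eta(w)$ be the iterated integrals of $w$ at time one, with $x_0$ now corresponding to $w_0$. All these functions are continuous on $\Omega$, by the Arzelà-Ascoli theorem and uniqueness of solutions.

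Suppose $E_\eta(w)=E_\eta(w')$ for all $\eta$. The claim is that $\zeta(w)=\zeta(w')$. First replace the $g_j$ by trigonometric polynomials. Then $\zeta(sw)$ is real analytic in $s\in\mathbb R$. By the Chen-Fliess expansion, its Taylor coefficients at $s=0$ are fixed linear combinations of the $E_\eta(w)$. The claim follows in this case.

For the given fields, extend them periodically from a cube whose interior contains $z_0$ and their supports. This leaves the trajectories unchanged. Uniform approximation by trigonometric polynomials, together with Gronwall's inequality, proves the claim.

The span of the $E_\eta$ is a unital algebra, and $\zeta$ is constant on the sets that this algebra does not separate. By the Stone-Weierstrass theorem, $\zeta$ lies in its uniform closure.

Finally, take $u$ in the ball and $t\le T$. Reparametrize the path $s\mapsto(s,\int_0^su)$, $0\le s\le t$, to have constant $\ell^1$ speed on $[0,1]$. Its derivative $w$ belongs to $\Omega$ and satisfies $\zeta(w)=z(t)$ and $E_\eta(w)=E_\eta[u](t)$. ∎

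**Theorem 5.1.** *Let $T,R>0$ and $1\le\mathfrak p\le\infty$. Let $G:B(R)\to\mathcal C$ be a uniform limit of polynomial Fliess operators, with all components bounded below by a positive constant.*

1. *For every $\epsilon>0$ there is a cascade, admissible on $B(R)$, whose log-gain $\Gamma$ satisfies*
$$\sup_{v\in B(R)}\big\|e^{\Gamma[v]}-G[v]\big\|_\infty<\epsilon .$$
2. *If $\mathfrak p>1$, the cascade can be built from simple loops and positive constant gains alone.*
3. *If $\mathfrak p=1$, inverse loops cannot in general be omitted. The gain $G[v](t)=\exp\big((\int_0^tv_1)^2\big)\mathbb 1$ is not a uniform limit on $B(R)$ of gains of cascades of elementary loops and positive constant gains.*

*Proof:* Parts 1 and 2 are proved together, with $\mathcal K$ as in the corresponding case of Lemma 5.2.

The components of $G$ take values in a compact subinterval of $(0,\infty)$, on which the logarithm is a uniform limit of polynomials. Polynomial Fliess operators form an algebra, so $\log G$ is a uniform limit of them. It therefore suffices to treat $G=e^{F_f}$ with $f\in\mathfrak g$.

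Let $z$ be the vector of all $E_\eta[v]$ with $|\eta|\le\deg f$. There are matrices $A_j$ and $C$ such that
$$\dot z=A_0z+\sum_{j=1}^mv_jA_jz,\qquad z(0)=z_0,\qquad F_f[v]=Cz.\tag{17}$$
For $v\in B(R)$, the state remains in a fixed compact set. Let $\chi$ be a smooth, compactly supported function equal to one on that set. Define $H_\theta[u]=Cz$, where now
$$\dot z=\chi(z)\Big(A_0z+\sum_{j=1}^mu_j\,e^{-\theta(Cz)_j}A_jz\Big),\qquad z(0)=z_0.\tag{18}$$
By Gronwall's inequality, $H_\theta[u]$ is Lipschitz in $(\theta,u)$ on bounded sets. Every ball of $L_{\mathfrak p}^m[0,T]$ lies in a ball of $L_1^m[0,T]$. Hence Lemmas 5.1, 5.2 and 5.3 show that each $H_\theta$ is attainable.

If $v\in B(R)$ and $u=ve^{\theta F_f[v]}$, then the solution of (17) also solves (18). Thus $H_\theta[u]=F_f[v]$, so $\gamma_\theta=\theta F_f[v]$ solves (16). By part 2 of Lemma 5.1, $F_f$ is a uniform limit of log-gains of admissible cascades in $\mathcal K$. This proves parts 1 and 2.

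For part 3, fix a cascade without inverse loops. For large $n$, apply the input equal to $nRe_1$ on $[0,1/n]$ and zero afterwards. Use $\sigma=nRt\in[0,R]$ as the time variable. Channels $2,\ldots,m$ carry the zero signal throughout.

Let $y_-$ and $y_+$ be the integrals of the first channel before and after a loop with $i=1$. They satisfy
$$\frac{dy_+}{d\sigma}=(1+z)\frac{dy_-}{d\sigma},\qquad\frac{dz}{d\sigma}=\frac{\lambda z+\beta_0}{nR}+\beta_1\frac{dy_+}{d\sigma}.$$
Given $y_-$, this is a linear equation for $z$. By induction on the stages, the first component of the gain converges as $n\to\infty$, uniformly in $\sigma$, to a derivative $\psi'(\sigma)$. Here $\psi$ is a composition of increasing linear maps and maps $y\mapsto(e^{\beta_1y}-1)/\beta_1$.

These maps have classical Schwarzian derivative $0$ or $-\beta_1^2/2$. By the chain rule, the Schwarzian derivative of $\psi$ is nonpositive. It equals $-2\sqrt{\psi'}\,\big((\psi')^{-1/2}\big)''$, so $(\psi')^{-1/2}$ is convex on $[0,R]$.

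If such cascades approximated $G$ uniformly, then $e^{-\sigma^2/2}$ would be a uniform limit of convex functions on $[0,R]$. This is impossible, since it is strictly concave near $0$. ∎

By Lemma 5.3, the theorem covers every smooth control-affine system whose trajectories for $v\in B(R)$ stay in a compact set, provided its output map is continuous and has positive components there. Neither $T$ nor $R$ needs to be small. Part 2 uses only the first-order expansion of a simple loop. It therefore also holds when the loops are replaced by the feedforward gates $v\mapsto vF_\ell[v]$ with the same $\ell$.

## 6. Conclusions and Future Work

Constant gains, multiplicative loops around first-order linear systems, and their inverses reproduce every element of the multiplicative dynamic output feedback group to any order. The number of stages needed is proportional to the number of coefficients matched. The underlying fact is that the Lie algebra needs no generators beyond Volterra order two. At order two, a matrix Schwarzian shows that inverse loops are necessary, and that two-channel loops are necessary when $m\ge2$. The same stages uniformly approximate the positive gains of Theorem 5.1 on every $L_{\mathfrak p}$ ball, and inverse loops can be omitted exactly when $\mathfrak p>1$.

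Two questions remain open. The first is to describe exactly the closures of the semigroup and the subgroup in Corollary 4.2. The second is to bound the number of stages in Theorem 5.1 in terms of $\epsilon$.

## References

Andersén, E. and Lempert, L. (1992). On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 110, 371–388.

Anick, D.J. (1983). Limits of tame automorphisms of $k[x_1,\ldots,x_N]$. *J. Algebra*, 82, 459–468.

Borel, A. (1991). *Linear Algebraic Groups*, 2nd edition. Springer.

Ebrahimi-Fard, K. and Venkatesh, G.S. (2023). A formal power series approach to multiplicative dynamic feedback interconnection. arXiv:2301.04949.

Fliess, M. (1976). Un outil algébrique: les séries formelles non commutatives. In *Mathematical Systems Theory*, Lecture Notes in Econom. and Math. Systems 131. Springer.

Fliess, M. (1981). Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France*, 109, 3–40.

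Foissy, L. (2015). A pre-Lie algebra associated to a linear endomorphism and related algebraic structures. *Eur. J. Math.*, 1, 78–121. arXiv:1309.5318.

Fuks, D.B. (1986). *Cohomology of Infinite-Dimensional Lie Algebras*. Consultants Bureau.

Gray, W.S. and Ebrahimi-Fard, K. (2017). SISO output affine feedback transformation group and its Faà di Bruno Hopf algebra. *SIAM J. Control Optim.*, 55, 885–912.

Hambly, B. and Lyons, T. (2010). Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.*, 171, 109–167.

Muca Cirone, N., Orvieto, A., Walker, B., Salvi, C. and Lyons, T. (2024). Theoretical foundations of deep selective state-space models. arXiv:2402.19047.

Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. *SIAM J. Appl. Math.*, 35, 260–267.

Sussmann, H.J. (1976). Semigroup representations, bilinear approximation of input-output maps, and generalized inputs. In *Mathematical Systems Theory*, Lecture Notes in Econom. and Math. Systems 131. Springer.

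Venkatesh, G.S. (2022). A formal power series approach to multiplicative dynamic and static output feedback. arXiv:2207.08300.
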